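# Optimal Very Sparse Designs for the Minimum Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Very sparse Compressed Counting [1] recovers a nonnegative signal in one scan. It uses the minimum estimator and a design in which a $\gamma$-fraction of the entries are nonzero. We ask which design is best at a given $\gamma$, and what the sparsity really costs. We consider additive precision $\epsilon$ and all nonnegative signals with $\sum_i x_i\le K\epsilon$, the class covered by the Count-Min sketch.

In our design, each row has $d$ nonzero entries, which form a uniform random point of the simplex. With $\gamma=1/K$, essentially $M=K\log (N/\delta)$ measurements suffice. This removes the factor $e$ from the Count-Min bound. For a single coordinate with error probability $\beta$, we show that $K(\log(1/\beta)+3)$ measurements suffice. When $N$ is large, every linear sketch with every decoder needs at least $(K-1)(\log(1/\beta)-2)$.

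We also determine the price of a sparser design, when one matrix must serve all signals and no coordinate may be underestimated. Let $\lambda=\gamma K$. The smallest possible fraction of inaccurate coordinates is of order $e^{-h(\lambda)M/K}$, where $h(\lambda)=\lambda\log(e/\lambda)$ for $\lambda\le1$ and $h(\lambda)=1$ for $\lambda\ge1$. For $d\le K$ and large $N$, the upper and lower bounds differ by an absolute constant factor. Thus sparsity is free down to $\gamma=1/K$, and no further.

## 1 Introduction

Li, Zhang and Zhang [1, 2] proposed to recover a signal $x\in\mathbb R^N$, $x\ge0$, from the measurements

$$y_j=\sum_{i=1}^N x_iA_{ij},\qquad j=1,\dots,M,$$

where the design $A$ is nonnegative. Their decoder is the minimum estimator

$$\hat x_{i,\min}=\min_{j\in T_i}\frac{y_j}{A_{ij}},\qquad T_i=\{j:A_{ij}\ne0\},$$

which never underestimates. (An empty minimum is $+\infty$.)

In [1] the entries of $A$ are independent. Each is nonzero with probability $\gamma$, and the nonzero values follow a maximally skewed $\alpha$-stable law. For $K$-sparse signals, about $\frac{K}{1-e^{-\gamma K}}\log(N/\delta)$ measurements suffice as $\alpha\to0$, at the price of a very wide numerical range. As $\alpha\to1$, the best $\gamma$ gives $eK\log(N/\delta)$.

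We keep the density $\gamma$ and let everything else vary. **Which design is best at a given density, and can any decoder then improve on the minimum estimator?** We answer this for the class

$$\mathcal X=\{x\in\mathbb R^N:\ x\ge0,\ \|x\|_1\le K\epsilon\}.$$

Here $K$ is an effective sparsity, and the signal may have any number of nonzero coordinates. A binary signal with $k$ ones and $\epsilon$ slightly below 1, which attains the worst-case bound of [1], corresponds to $K\approx k$.

Our **simplex design** has independent rows. Row $i$ receives $d=\gamma M$ nonzero entries at random positions. Their values are $d$ independent exponential variables divided by their sum. Throughout, logarithms are natural, and

$$\lambda=\gamma K=\frac{dK}{M},\qquad h(\lambda)=\begin{cases}\lambda\log(e/\lambda),&0<\lambda\le1,\\ 1,&\lambda\ge1.\end{cases}$$

**Main Result 1.** For the simplex design and every $x\in\mathcal X$,

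$$\mathbf{Pr}(\hat x_{i,\min}>x_i+\epsilon)\le4\,(\lambda/e)^d .$$

For $\lambda\le1$, all coordinates are therefore accurate with probability $1-\delta$ when, essentially,

$$M=\frac{K}{h(\lambda)}\log(N/\delta).$$

At $\gamma=1/K$ the leading constant is 1.

**Main Result 2.** Suppose one fixed matrix must serve every $x\in\mathcal X$, and the decoder must never underestimate. Over all real matrices of density $\gamma$ and all such decoders, the smallest worst-case number of coordinates with error above $\epsilon$ is

$$\Theta\big(Ne^{-h(\lambda)M/K}\big).$$

The implied constants are absolute, and Corollary 1 gives the range of parameters. The simplex design with the minimum estimator attains this order.

**Main Result 3.** The constant 1 is also optimal when the signal is fixed before the design is drawn. For a single coordinate and large $N$, this holds for all designs and all decoders. For the minimum estimator, it holds under the criterion of [1] throughout the range $\log(N/\delta)\ll K\ll N/\log(N/\delta)$.

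The closest earlier result on $\mathcal X$ is the Count-Min sketch [3]. It uses unit weights and has error probability at most $\lambda^d$, which leads to the constant $e$. A sharper analysis of that sketch cannot reach 1. On binary signals it behaves as a Bloom filter [4], whose constant is $1/\log^22\approx2.08$.

Several ingredients of our design have precedents. Fixing the number of nonzeros per coordinate is known to help in group testing [5]. Random increments have been used in counting Bloom filters [6]. Ting [7] improves the estimator while keeping the unit weights. Expanders give guarantees for all nonnegative sparse signals at once [8, 9], and [9] uses perturbed weights with a fixed sum.

Lower bounds for sparse recovery, heavy hitters and point queries are known up to constant factors in the size of the sketch [10, 11, 12, 13]. The same is true of Nachin's tradeoff between sparsity and number of measurements for RIP-1 matrices (see [14, Theorem 5]). We borrow geometrically decaying signals from [10, 11], the use of mutual information from [13], and restriction to a subset of the measurements from the sparsity tradeoff. The new points are the simplex design and the exact exponent $h(\lambda)$.

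## 2 A Numerical Comparison

The table lists the leading constant $M/(K\log(N/\delta))$ for binary signals with $\epsilon$ slightly below 1. Each method uses its best density not exceeding $\lambda/K$. The numbers are evaluations of the formulas, not simulations.

| Design | Constant at density $\lambda/K$ | $\lambda=0.25$ | $0.5$ | $1$ | $2$ |
|---|---|---|---|---|---|
| Stable, $\alpha\to1$ [1] | $e^\lambda/\lambda$ | 5.14 | 3.30 | 2.72 | 2.72 |
| Stable, $\alpha\to0$ [1] | $1/(1-e^{-\lambda})$ | 4.52 | 2.54 | 1.58 | 1.16 |
| Count-Min bound [3] | $-1/(\lambda\log\lambda)$ | 2.89 | 2.72 | 2.72 | 2.72 |
| Bloom filter [4] | $-1/(\lambda\log(1-e^{-\lambda}))$ | 2.65 | 2.14 | 2.08 | 2.08 |
| Simplex design | $1/h(\lambda)$ | **1.68** | **1.18** | **1** | **1** |

The third and fifth rows hold on all of $\mathcal X$. The first two hold for $K$-sparse signals of any magnitude. Neither class contains the other.

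For example, take $N=10^5$, $\delta=0.01$ and $\gamma=1/K$. The formulas of [1] give about $44K$ measurements as $\alpha\to1$ and $25.5K$ as $\alpha\to0$. Theorem 1 below gives $18K$, with all lower-order terms included.

## 3 Analysis

We generate each row $A_i$ independently, as follows.

1. Choose a uniform random ordered tuple $(j_1,\dots,j_d)$ of distinct indices in $\{1,\dots,M\}$.
2. Independently choose $a=(a_1,\dots,a_d)$ uniformly from the simplex $\{a\ge0:\sum_ra_r=1\}$.
3. Set $A_{ij_r}=a_r$, and set the other entries to zero.

Every row sums to 1, so $\|y\|_1=\|x\|_1$. Inequalities between vectors are meant entrywise.

### 3.1 Error Probability

The estimator fails at $i$ only if the interference from the other coordinates covers the whole row $\epsilon A_i$. We therefore bound the probability that a row fits inside a given box.

**Lemma 1.** *For every fixed $z\in\mathbb R^M$ with $z\ge0$,*

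$$\mathbf{Pr}(A_i\le z)\ \le\ \sqrt{2d}\,(d-1)!\left(\frac{\|z\|_1}{M}\right)^d\ \le\ 4\left(\frac{d\,\|z\|_1}{eM}\right)^d .$$

**Proof:** See Appendix A. $\square$

**Remark:** With equal weights $1/d$, Markov's inequality gives $d^d(\|z\|_1/M)^d$. Spreading the weights over the simplex replaces $d^d$ by roughly $d!$. This is where the factor $e$ is gained.

### 3.2 Sample Complexity

**Theorem 1.** *For every $x\in\mathcal X$ and every $i$,*

$$\mathbf{Pr}(\hat x_{i,\min}>x_i+\epsilon)\le4(\lambda/e)^d .$$

*Given $0<\lambda_0\le1$, choose*

$$d=\left\lceil\frac{\log(4N/\delta)}{\log(e/\lambda_0)}\right\rceil,\qquad M=\lceil dK/\lambda_0\rceil .$$

*Then $\gamma\le\lambda_0/K$, and with probability at least $1-\delta$ we have $x_i\le\hat x_{i,\min}\le x_i+\epsilon$ for all $i$.*

**Proof:** The vector $z=\epsilon^{-1}\sum_{k\ne i}x_kA_k$ is independent of $A_i$, and $\|z\|_1\le K$ always. If $\hat x_{i,\min}>x_i+\epsilon$, then $A_{ij}<z_j$ for every $j\in T_i$, so $A_i\le z$. Apply Lemma 1 conditionally on $z$. The second statement follows by a union bound. $\square$

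**Remark:** The dependence within a row is needed. Suppose the entries are i.i.d., nonnegative, and nonzero with probability $\gamma$. Let $K$ be an integer, let $x$ have $K-1$ coordinates slightly above $\epsilon$, and let $x_i=0$. A measurement can give $y_j/A_{ij}\le\epsilon$ only if $A_{ij}$ is positive and is the strict maximum of $K$ exchangeable entries. This has probability at most $(1-(1-\gamma)^K)/K\approx(1-e^{-\lambda})/K$. So no i.i.d. law improves on the $\alpha\to0$ exponent of [1], which is strictly below $h(\lambda)$.

### 3.3 Worst-Case Signals

Lemma 1 uses nothing about $z$ except its total mass. As a result, the signal may even be chosen after the design.

**Theorem 2.** *Let $N\ge3$. With probability at least $1-1/N$, the simplex design satisfies*

$$\#\{i:\hat x_{i,\min}\ge\epsilon\}\le8N(\lambda/e)^d+3M\log N\qquad\text{for all }x\in\mathcal X .$$

*In particular, this bounds the number of $i$ with $\hat x_{i,\min}>x_i+\epsilon$.*

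**Proof:** See Appendix B. $\square$

### 3.4 Integer Weights

The design needs very little numerical precision. Replace each entry by $\lceil QA_{ij}\rceil$ for an integer $Q\ge1$. The new row dominates $QA_i$, has the same support, and has sum at most $Q+d$. In the proof of Theorem 1, take $z=(Q\epsilon)^{-1}\sum_{k\ne i}x_k\lceil QA_k\rceil$. The same argument gives the theorem with $K$ replaced by $K(1+d/Q)$.

For $Q=d^2$, the error bound grows by a factor of at most $e$. The weights then have about $2\log_2d$ bits.

## 4 Lower Bounds

In this section $K\ge3$. Except in Theorem 5, the design may have arbitrary real entries. The decoder may use the whole matrix, exact arithmetic and unlimited time.

### 4.1 Geometrically Decaying Signals

All our lower bounds rest on one inequality. It limits what linear measurements reveal about the leading term of a geometrically decaying signal. We write $I$ for mutual information.

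**Lemma 2.** *Let $\xi_0,\xi_1,\dots$ be i.i.d. with values in a finite set. Let $v$ map this set into $\mathbb R^m$, and let $0<\rho<1$. Then $Y=\sum_{t\ge0}\rho^tv(\xi_t)$ satisfies*

$$I(\xi_0;Y)\le m\log(1/\rho).$$

**Proof:** See Appendix C. $\square$

**Remark:** The law of $Y$ is a self-similar measure, and the lemma expresses that its dimension is at most $m$; see Feng and Hu [15]. We give a short direct proof.

### 4.2 The Price of Sparsity

**Theorem 3.** *Let $A$ be any real $N\times M$ matrix. Let $\hat x$ be any decoder with $\hat x(xA)\ge x$ for all $x\in\mathcal X$. Then some $x\in\mathcal X$ has at least*

$$Ne^{-M/(K-1)}-2K\log(2K)$$

*coordinates with $\hat x_i>x_i+\epsilon$. If $A$ has at most $dN$ nonzero entries and $0<\lambda=dK/M\le1$, then some $x\in\mathcal X$ has at least*

$$N(1-2/K)^d(\lambda/e)^d-2K\log(2K)$$

*such coordinates.*

**Proof:** See Appendix D. $\square$

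**Remark:** The hard signal uses only coordinates whose rows are supported in about a $\lambda$-fraction of the measurements. Knowing this subset gives about $d\log(1/\lambda)$ nats on the location of the leading term. The measured values give at most about $d$ more. The total is $d\log(e/\lambda)=h(\lambda)M/K$.

**Corollary 1.** *Let $3\le K\le M$, let $1\le d\le M$ be an integer, and suppose $\min(d,M/K)\le K$. Put $B=Ne^{-h(\lambda)M/K}$, and suppose $N\ge3$ and $B\ge216M\log N$. Consider all matrices with at most $dN$ nonzero entries and all decoders that never underestimate on $\mathcal X$. Then*

$$\frac{B}{54}\ \le\ \min_{A,\hat x}\ \max_{x\in\mathcal X}\ \#\{i:\hat x_i>x_i+\epsilon\}\ \le\ 22B .$$

**Proof:** For the upper bound, apply Theorem 2. If $\lambda\le1$, then $N(\lambda/e)^d=B$. If $\lambda>1$, use only $d_0=\lfloor M/K\rfloor$ nonzeros per row, and note that $(d_0K/(eM))^{d_0}\le e^{1-M/K}$. In both cases the count is at most $8eB+3M\log N\le22B$.

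For the lower bound, apply Theorem 3. If $\lambda\le1$, then $d\le K$ and $(1-2/K)^d\ge1/27$. If $\lambda>1$, then $M\le K^2$ and $e^{-M/(K-1)}\ge e^{-3/2}e^{-M/K}$. Finally $K\le M\le N$, so $2K\log(2K)\le4M\log N\le B/54$. $\square$

### 4.3 Sample Complexity for a Fixed Signal

The signal behind the first bound of Theorem 3 does not depend on the design. That bound therefore extends to random designs, even if the decoder may underestimate.

**Theorem 4.** *Let $0<\beta<1$ and $N\ge2K\log(2K)/\beta$. Let $M^*$ be the least $M$ for which some random real design and some measurable, possibly randomized decoder satisfy*

$$\mathbf{Pr}\big(\hat x_i\notin[x_i,x_i+\epsilon]\big)\le\beta\qquad\text{for every }x\in\mathcal X\text{ and every }i .$$

*Then*

$$(K-1)\big(\log(1/\beta)-2\big)\ \le\ M^*\ \le\ K\big(\log(1/\beta)+3\big).$$

*The simplex design with $\gamma\le1/K$ and the minimum estimator achieves the upper bound.*

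**Proof:** See Appendix E. $\square$

The criterion of [1] corresponds to $\beta=\delta/N$, which is too small for Theorem 4. For the minimum estimator we can cover this case as well.

**Theorem 5.** *Let $0<\delta<1$ and $\Lambda=\log(N/\delta)$. Let $N\to\infty$ with $K/\Lambda\to\infty$ and $N/(K\Lambda)\to\infty$. Suppose a random nonnegative design, of any density and with any dependence among its entries, satisfies*

$$\sum_{i=1}^N\mathbf{Pr}(\hat x_{i,\min}>x_i+\epsilon)\le\delta\qquad\text{for every }x\in\mathcal X .$$

*Then $M\ge(1-o(1))K\log(N/\delta)$.*

**Proof:** See Appendix F. $\square$

## 5 Conclusion

On the nonnegative $\ell_1$ ball, the minimum estimator with simplex weights needs $e$ times fewer measurements than the Count-Min bound, to leading order. For a single coordinate in high dimension, no denser design and no other decoder improves this constant. Below $\gamma=1/K$, the optimal exponent for one matrix serving all signals is $\lambda\log(e/\lambda)$.

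Two points remain open. For $\lambda<1$, our hard signal depends on the matrix. We therefore do not claim that $h(\lambda)$ is exactly optimal in that range when the signal is fixed first. Also, our rows are fully independent, as in [1], whereas Count-Min needs only pairwise independent hashing.

## Appendix A. Proof of Lemma 1

We first show that for every $b\in[0,\infty)^d$,

$$\mathbf{Pr}(a\le b)\le\sqrt{2d}\,(d-1)!\prod_{r=1}^db_r. \tag{1}$$

For $d=1$ we have $a=1$, and (1) is clear. Let $d\ge2$. The left side vanishes unless all $b_r>0$ and $\sum_rb_r\ge1$, so assume both.

Let $U_1,\dots,U_d$ be independent and uniform on $[0,1]$. The sum $\sum_rb_rU_r$ has the continuous density

$$g(s)=\frac1{\prod_rb_r}\,\mathrm{vol}_{d-1}\Big\{w\in\prod_{r<d}[0,b_r]:\ 0\le s-\sum_{r<d}w_r\le b_d\Big\}.$$

The vector $(a_1,\dots,a_{d-1})$ has density $(d-1)!$ on $\{w\ge0:\sum_rw_r\le1\}$. Hence

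$$\mathbf{Pr}(a\le b)=(d-1)!\,g(1)\prod_rb_r .$$

Ball's cube slicing theorem [16] states that every hyperplane section of the unit cube has volume at most $\sqrt2$. Equivalently, $\sum_r\theta_rU_r$ has density at most $\sqrt2$ whenever $\|\theta\|_2=1$. Thus $g(1)\le\sqrt2/\|b\|_2$. Since $\|b\|_2\ge\|b\|_1/\sqrt d\ge1/\sqrt d$, we obtain (1).

Now apply (1) with $b_r=z_{j_r}$ and average over the positions. By Maclaurin's inequality,

$$E\prod_{r=1}^dz_{j_r}=\binom Md^{-1}\sum_{|S|=d}\ \prod_{j\in S}z_j\le\left(\frac{\|z\|_1}M\right)^d .$$

This proves the first bound. Stirling's inequality $d!\le\sqrt{2\pi d}\,(d/e)^de^{1/(12d)}$ gives

$$\sqrt{2d}\,(d-1)!\le2\sqrt\pi\,e^{1/12}(d/e)^d\le4(d/e)^d ,$$

which proves the second.

## Appendix B. Proof of Theorem 2

We use a sample compression argument, as in [17]. Let $\mu=4N(\lambda/e)^d$. For a tuple $\mathbf i=(i_1,\dots,i_M)$ of coordinates, define $z(\mathbf i)\in\mathbb R^M$ by $z(\mathbf i)_j=A_{i_jj}$. Let $X(\mathbf i)$ count the coordinates $i$ outside the tuple with $A_i\le z(\mathbf i)$.

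Condition on the rows in the tuple. If $\|z(\mathbf i)\|_1\le K$, then $X(\mathbf i)$ is binomial with mean at most $\mu$, by Lemma 1. In that case $Ee^{X(\mathbf i)}\le e^{(e-1)\mu}\le e^{2\mu}$. Markov's inequality gives

$$\mathbf{Pr}\Big(\|z(\mathbf i)\|_1\le K\ \text{ and }\ X(\mathbf i)\ge2\mu+(M+1)\log N\Big)\le N^{-M-1}.$$

There are $N^M$ tuples. With probability at least $1-1/N$, none of these events occurs.

Fix such a design and any $x\in\mathcal X$. Let $S=\{i:\hat x_{i,\min}\ge\epsilon\}$, and suppose $S$ is nonempty. Every $i\in S$ has $A_i\le y/\epsilon$. For each $j$, choose $i_j\in S$ to maximize $A_{ij}$. Then

$$A_i\le z(\mathbf i)\le y/\epsilon\quad\text{for all }i\in S,$$

and so $\|z(\mathbf i)\|_1\le\|y\|_1/\epsilon\le K$. Therefore

$$|S|\le M+X(\mathbf i)\le M+2\mu+(M+1)\log N\le2\mu+3M\log N .$$

## Appendix C. Proof of Lemma 2

The case $m=0$ is trivial. Write $Y=v(\xi_0)+\rho Y'$, where $Y'$ has the law of $Y$ and is independent of $\xi_0$. Let $Z$ be an independent standard Gaussian vector in $\mathbb R^m$.

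For $s>0$, let $\phi(s)$ be the differential entropy of $Y+sZ$. It is finite because $Y$ is bounded. It is nondecreasing in $s$, because adding an independent Gaussian vector cannot decrease differential entropy.

Given $\xi_0$, the vector $Y+sZ$ is a translate of $\rho\,(Y'+(s/\rho)Z)$. Its conditional differential entropy is therefore $m\log\rho+\phi(s/\rho)$. Hence

$$I(\xi_0;Y+sZ)=\phi(s)-\phi(s/\rho)+m\log(1/\rho)\le m\log(1/\rho).$$

As $s\to0$, the joint law of $(\xi_0,Y+sZ)$ and the product of its marginals converge weakly to those of $(\xi_0,Y)$. Relative entropy is jointly lower semicontinuous under weak convergence [18], so the bound passes to the limit.

## Appendix D. Proof of Theorem 3

By scaling, take $\epsilon=1$.

**The signal.** Put $u=1/(K-1)\le1/2$, $\rho=e^{-u}$ and $c=K(1-\rho)$. Then

$$c\ge\frac{1+u}{u}\Big(u-\frac{u^2}2\Big)=1+\frac{u(1-u)}2>1+\frac1{4K}.$$

For any sequence $\xi_0,\xi_1,\dots$ of coordinates, let

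$$x=c\sum_{t\ge0}\rho^t\,\mathbf e_{\xi_t}, \tag{2}$$

where $\mathbf e_i$ is the $i$-th unit vector. Then $\|x\|_1=K$, so $x\in\mathcal X$. Also $x_{\xi_0}\ge c$.

Let $n=\lceil(K-1)\log(4K^2)\rceil\le2K\log(2K)$. A coordinate $i\notin\{\xi_0,\dots,\xi_{n-1}\}$ has $x_i\le K\rho^n\le1/(4K)$. Consequently,

$$x_i+1<c\quad\text{for all but at most }2K\log(2K)\text{ coordinates.} \tag{3}$$

**From information to errors.** For $y\in\mathbb R^M$, define

$$L(y)=\{i:\ \text{some }x'\in\mathcal X\text{ has }x'A=y\text{ and }x'_i\ge c\}.$$

Each set $\{y:i\in L(y)\}$ is compact, so $L$ is measurable. A decoder that never underestimates has $\hat x_i(y)\ge c$ for all $i\in L(y)$.

Suppose the sequence in (2) is random, with $\xi_0$ uniform, and let $y=xA$. Since $\xi_0\in L(y)$,

$$\log N-I(\xi_0;y)=H(\xi_0\mid y)\le E\log|L(y)| .$$

Some realization therefore has $|L(y)|\ge Ne^{-I(\xi_0;y)}$. By (3), that signal has at least

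$$Ne^{-I(\xi_0;y)}-2K\log(2K) \tag{4}$$

coordinates with $\hat x_i>x_i+1$.

**Arbitrary designs.** Take the $\xi_t$ i.i.d. uniform. Lemma 2 with $v(i)=cA_i$ gives $I(\xi_0;y)\le M/(K-1)$. With (4), this proves the first claim.

**Sparse designs.** Let $q=d(K-1)/M\in(0,1)$. Let $R$ contain each measurement index independently with probability $q$. Draw $\xi_0$ uniformly and independently of $R$, and put $T=R\cup T_{\xi_0}$. Then $E|T|\le qM+d$.

Given $\xi_0=i$, the set $T$ has the law of $R$ conditioned on $R\supseteq T_i$. Its relative entropy with respect to the law of $R$ is $|T_i|\log(1/q)$. Mutual information is at most the average relative entropy with respect to any fixed law. Hence

$$I(\xi_0;T)\le\frac1N\sum_i|T_i|\log(1/q)\le d\log(1/q).$$

Given $(\xi_0,T)$, draw $\xi_1,\xi_2,\dots$ independently from the conditional law of $\xi_0$ given $T$. Conditionally on $T$, the whole sequence $\xi_0,\xi_1,\dots$ is then i.i.d., and every row $A_{\xi_t}$ is supported in $T$. Lemma 2 with $m=|T|$ gives $I(\xi_0;y\mid T)\le E|T|/(K-1)$. By the chain rule,

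$$I(\xi_0;y)\le d\log\frac1q+\frac{qM+d}{K-1}=d\Big(\log\frac1q+1+\frac1{K-1}\Big).$$

Since $e^{-1/(K-1)}\ge(K-2)/(K-1)$,

$$e^{-I(\xi_0;y)}\ge\Big(\frac{d(K-2)}{eM}\Big)^d=(1-2/K)^d(\lambda/e)^d .$$

With (4), this proves the second claim.

## Appendix E. Proof of Theorem 4

For the upper bound, use Theorem 1 with $d=\lceil\log(4/\beta)\rceil$ and $M=\lceil dK\rceil$. The error probability is at most $4e^{-d}\le\beta$. Since $K\ge3$,

$$M\le K\big(\log(1/\beta)+\log4+1\big)+1\le K\big(\log(1/\beta)+3\big).$$

For the lower bound, we may assume $\beta\le1/2$ and $\epsilon=1$. Let $\omega$ collect the design and the randomness of the decoder. Take the signal (2), with the $\xi_t$ i.i.d. uniform and independent of $\omega$. Let $J$ be a further independent uniform coordinate. The assumed guarantee and (3) give

$$p:=\mathbf{Pr}(\hat x_{\xi_0}\ge c)\ge1-\beta,\qquad p':=\mathbf{Pr}(\hat x_J\ge c)\le\beta+\frac{2K\log(2K)}N\le2\beta .$$

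The relative entropy of the law of $(\omega,y,\xi_0)$ with respect to that of $(\omega,y,J)$ equals $I(\xi_0;y\mid\omega)$. By Lemma 2, this is at most $M/(K-1)$. The data processing inequality now yields

$$\frac M{K-1}\ge p\log\frac p{p'}+(1-p)\log\frac{1-p}{1-p'}\ge(1-\beta)\log\frac1{2\beta}-\log2 .$$

Because $\beta\log\frac1{2\beta}\le\frac1{2e}$ and $2\log2+\frac1{2e}<2$, the right side exceeds $\log(1/\beta)-2$.

## Appendix F. Proof of Theorem 5

We apply Lemma 2 to one measurement at a time. We then combine the measurements using a correlation inequality and Jensen's inequality, as is done for group testing in [19].

Take $\epsilon=1$. We may assume $M\le K\Lambda$. Fix $\eta\in(0,1/2)$. All $o(1)$ terms are for fixed $\eta$ and are uniform over designs.

**The signal.** Put $c=e^\eta$, $u=e^{2\eta}/K$ and $\rho=e^{-u}$. Let the bits $\xi_{ti}$, for $t\ge0$ and $1\le i\le N$, be independent Bernoulli$(1/N)$ variables, independent of the design. Define

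$$x_i=c\sum_{t\ge0}\rho^t\xi_{ti}.$$

The coordinates of $x$ are independent. The norm $\|x\|_1$ is a sum of independent variables in $[0,c]$, with mean $c/(1-\rho)=(1+o(1))e^{-\eta}K$. By the Chernoff bound, for some $c_\eta>0$,

$$\mathbf{Pr}(x\notin\mathcal X)\le e^{-c_\eta K}=o(e^{-\Lambda}). \tag{5}$$

By Markov's inequality, for large $N$,

$$\zeta:=\mathbf{Pr}(x_i\ge c-1)\le\frac K{\eta N}=o(1/\Lambda).$$

**One measurement.** Fix a realization of $A$, and let $p_{ij}=\mathbf{Pr}(y_j\ge cA_{ij})$. Given $\xi_{0i}=1$, this event is certain. The conditional law of $y_j$ therefore has relative entropy at least $\log(1/p_{ij})$ with respect to its unconditional law. It follows that $I(\xi_{0i};y_j)\ge N^{-1}\log(1/p_{ij})$.

Write $\xi_t=(\xi_{t1},\dots,\xi_{tN})$. The bits of $\xi_0$ are independent, so Lemma 2 with $m=1$ gives

$$\frac1N\sum_i\log\frac1{p_{ij}}\le\sum_iI(\xi_{0i};y_j)\le I(\xi_0;y_j)\le u. \tag{6}$$

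**Removing the contribution of $x_i$.** For $j\in T_i$, let

$$F_{ij}=\Big\{\sum_{k\ne i}x_kA_{kj}>A_{ij}\Big\},\qquad p'_{ij}=\mathbf{Pr}(F_{ij}).$$

If $F_{ij}$ fails and $x_i<c-1$, then $y_j<cA_{ij}$. These two conditions are independent, so $p_{ij}\le p'_{ij}+\zeta(1-p'_{ij})$. Whenever $p'_{ij}>0$, it follows that

$$\log\frac{p_{ij}}{p'_{ij}}\le\frac{\zeta(1-p'_{ij})}{p'_{ij}}\le\frac{\zeta}{p'_{ij}}\log\frac1{p'_{ij}}. \tag{7}$$

For each $j$, mark the $r=\lfloor\eta N/M\rfloor$ coordinates with the largest entries in column $j$, breaking ties arbitrarily. Let $S$ be the set of coordinates that are never marked. Then $|S|\ge(1-\eta)N$, and $r\ge\eta N/(2K\Lambda)$ for large $N$.

Let $i\in S$ and $j\in T_i$. Suppose that $\xi_{tk}=1$ for some $t<\eta/u$ and some $k$ marked for $j$. Then $x_k>1$ and $A_{kj}\ge A_{ij}$, so $F_{ij}$ occurs. Thus

$$p'_{ij}\ge1-\exp\Big(-\frac{r\eta}{uN}\Big)\ge1-\exp\Big(-\frac{\eta^2e^{-2\eta}}{2\Lambda}\Big).$$

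Hence $\zeta/p'_{ij}=o(1)$, and (7) gives

$$\log\frac1{p'_{ij}}\le(1+o(1))\log\frac1{p_{ij}}\qquad(i\in S,\ j\in T_i). \tag{8}$$

**All measurements.** The event $\{\hat x_{i,\min}>x_i+1\}$ equals $\bigcap_{j\in T_i}F_{ij}$. Each $F_{ij}$ is increasing in the independent variables $x_k$. By Harris's inequality [20], the intersection of such events has probability at least $\prod_{j\in T_i}p'_{ij}$. Jensen's inequality over $i\in S$, together with (6) and (8), yields

$$\frac1N\sum_i\mathbf{Pr}(\hat x_{i,\min}>x_i+1)\ge(1-\eta)\exp\Big(-(1+o(1))\frac{Mu}{1-\eta}\Big).$$

This holds for every realization of $A$, so it holds after averaging over the design. By the hypothesis and (5), the averaged left side is at most

$$\delta/N+o(e^{-\Lambda})=(1+o(1))e^{-\Lambda}.$$

Since $\Lambda\to\infty$, we obtain $M\ge(1-\eta-o(1))e^{-2\eta}K\Lambda$. Letting $\eta\to0$ proves the theorem.
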